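# Almost sure exactness of piecewise αBB underestimators: a sharp smoothness threshold for univariate functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The univariate method of Gounaris and Floudas applies the αBB underestimator on $N$ equal subdomains and convexifies the result. It does not reach the convex envelope of every $\mathcal C^2$ function at a finite $N$, and we ask whether it does so for almost every one. Suppose that $f''$ has a concave modulus of continuity $\omega$ on $[0,1]$, and that the computed bounds on second derivatives are accurate to $\omega(1/N)$. We prove that the set of $\lambda$ for which the method misses the envelope of $f(x)-\lambda x^2/2$ has worst-case measure of order $\big(\int_{1/N}^1 dt/\sqrt{t\omega(t)}\big)^{-2}$, with absolute constants. Under a bound on the third derivative, this order is $1/\ln^2N$. Finite exactness holds for every such $f$ and almost every $\lambda$ if and only if the integral diverges at zero. In particular, it holds for $\omega(t)\sim t\ln^\gamma(1/t)$, $\gamma\ge0$, exactly when $\gamma\le2$. We also prove that if $f''$ is a Brownian path, then with positive probability no partition yields the envelope.

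**Keywords** Global optimization · αBB · Convex envelopes · Smoothed analysis · Sard's theorem

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex underestimators, the best of which is the convex envelope. For a general $\mathcal C^2$ function, a standard choice is the αBB underestimator (Maranas and Floudas 1994; Adjiman et al. 1998), which in one variable reads

$$L(x)=f(x)-\alpha(x-x^L)(x^U-x).\tag{1}$$

Its error is quadratic in the width of the domain, and the consequences for branch and bound have been studied in detail (Bompadre and Mitsos 2012; Wechsung et al. 2014). Near a nondegenerate minimizer it eventually becomes exact, as does the third-order scheme of Dym (2020).

Meyer and Floudas (2005) applied Eq. 1 piecewise. Gounaris and Floudas (2008) showed how to compute the convex envelope of the piecewise function by a Graham scan. Li et al. (2026) have recently used such a scan to obtain envelopes of polynomials. Theorem 1 of Gounaris and Floudas asserts that some finite partition yields the envelope of $f$ itself. Its proof places a breakpoint at every inflection point. This is not always possible, and a simple example in Sect. 2.1 shows that the assertion can fail.

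It is natural to ask whether such failures are exceptional, and how fine the partition must be for a typical function. The usual genericity theorems (Spingarn and Rockafellar 1979; Drusvyatskiy and Lewis 2011) do not answer this. They use a linear perturbation to make one minimizer nondegenerate, whereas the envelope involves all supporting lines at once and its exactness is unaffected by linear terms. The simplest perturbation that matters is a quadratic, as in Eq. 1.

For $f\in\mathcal C^3$, the theorem of Sard (1942) shows that almost every quadratic perturbation has finitely many inflection points. It gives no bound on the partition, and it does not apply to $\mathcal C^2$ functions. The closest geometric results concern the medial axis, which has finite hypersurface measure for bounded $\mathcal C^{2,1}$ domains (Itoh and Tanaka 2001; Li and Nirenberg 2005). Li and Nirenberg show that the Lipschitz estimate behind this fact fails in $\mathcal C^{2,\beta}$, $\beta<1$.

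In this paper we determine, for every concave modulus of continuity of $f''$, the worst-case measure of the quadratic perturbations for which a given level of partitioning is inexact (Theorem 1). The upper bound assumes second-derivative bounds whose accuracy matches the modulus. This is a smoothed analysis in the sense of Spielman and Teng (2004). It yields an integral test for almost sure exactness (Theorem 2). The threshold lies strictly between the Lipschitz class and the Hölder classes of exponent less than one. Finally, Theorem 3 shows that failure has positive probability for twice-integrated Brownian motion.

## 2 Theoretical results

Let $f\in\mathcal C^2[0,1]$, and let $\phi^{(f)}$ be its convex envelope. Given a partition into subdomains $D_i=[x^{i-1},x^i]$, $i=1,\dots,N$, and lower bounds $\underline{f''}_{(D_i)}\le\min_{D_i}f''$, set

$$P(x)=f(x)-\alpha^i(x-x^{i-1})(x^i-x)\quad(x\in D_i),\qquad \alpha^i=\max\big\{0,-\tfrac12\underline{f''}_{(D_i)}\big\}.\tag{2}$$

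The underestimator of Gounaris and Floudas is $U=\phi^{(P)}$. We call the partition *exact* if $U=\phi^{(f)}$. Since $P\le f$, this is equivalent to $P\ge\phi^{(f)}$. *Level $N$* is the uniform partition into $N$ subdomains. We call $f$ *never exact* if no partition, uniform or not, is exact for any choice of valid lower bounds.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. Thus $\omega$ is subadditive and $t/\omega(t)$ is nondecreasing. Define

$$\mathcal F_\omega=\{f\in\mathcal C^2[0,1]:|f''(x)-f''(y)|\le\omega(|x-y|)\ \ \forall x,y\},\qquad J(h)=\int_h^1\frac{dt}{\sqrt{t\,\omega(t)}}.$$

Every $\mathcal C^2$ function belongs to some $\mathcal F_\omega$. When working in this class, we assume that the bounds used at level $N$ satisfy

$$\min_{D_i}f''-\omega(1/N)\le\underline{f''}_{(D_i)}\le\min_{D_i}f''.\tag{3}$$

This covers exact minima. It also covers Lipschitz interval extensions (Moore 1979), with $\omega(t)=Mt$ for a sufficiently large $M$.

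Let $f_\lambda(x)=f(x)-\lambda x^2/2$ and

$$E_N(f)=\{\lambda\in\mathbb R:\text{ level }N\text{ is not exact for }f_\lambda\}.$$

We write $|E|$ for the outer Lebesgue measure of a set $E$.

### 2.1 An obstruction to exactness

A point $z\in(0,1)$ is a *contact point* of $f$ if the tangent at $z$ underestimates $f$ on $[0,1]$.

**Lemma 1** *If a subdomain contains both a contact point and a point where $f''<0$, the partition is not exact. In particular, $f$ is never exact if some contact point is a limit of points where $f''<0$.*

*Proof* Let $z\in D_i$ be the contact point and $T\le\phi^{(f)}$ its tangent. We have $\alpha^i>0$. If $z$ is interior to $D_i$, then $P(z)<T(z)$. If $z$ is an endpoint of $D_i$, then for $x\in D_i\setminus\{z\}$ close to $z$,

$$P(x)-T(x)=-\alpha^i(x^i-x^{i-1})|x-z|+o(|x-z|)<0.\qquad\square$$

*Illustrative example*

Let $f(x)=(x-\frac12)^8\sin^2\big(1/(x-\frac12)\big)$, with $f(\frac12)=0$. This function is $\mathcal C^3$ and nonnegative, so $\frac12$ is a contact point. Between any two consecutive zeros of $f$ there is a point where $f''<0$. Hence $f$ is never exact.

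### 2.2 Locating and counting the inexact perturbations

Fix $f\in\mathcal F_\omega$ and write $w=f''$. For $\epsilon>0$, let $Z_\epsilon$ be the set of $z\in[0,1]$ such that

$$\int_z^y(y-t)\big(w(t)-w(z)+\epsilon\big)\,dt\ge0\qquad\forall y\in[0,1].\tag{4}$$

At these points the osculating parabola underestimates $f$ once its second derivative is lowered by $\epsilon$. The set $Z_\epsilon$ increases with $\epsilon$.

**Lemma 2** *Let $N\ge2$ and $h=1/N$. Every $\lambda\in E_N(f)$ is within $7\omega(h)$ of $w(z)$ for some $z\in Z_{5\omega(h)}\cup\{0,1\}$.*

*Proof* Put $g=f_\lambda$ and $\phi=\phi^{(g)}$. There are a subdomain $[a,b]$, with parameter $\alpha$, and a point $x$ in it such that

$$0\le g(x)-\phi(x)<\alpha(x-a)(b-x).\tag{5}$$

Thus $\alpha>0$ and $a<x<b$. By Eq. 3, $\min_{[a,b]}g''$ lies in $[-2\alpha,-2\alpha+\omega(h)]$. Therefore

$$-2\alpha-\omega(h)\le g''\le-2\alpha+3\omega(h)\quad\text{within distance }h\text{ of }[a,b].\tag{6}$$

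Let $[a',b']$ be the union of $[a,b]$ and an adjacent subdomain. If $\alpha\ge3\omega(h)$, then $g''\le-\alpha$ on $[a',b']$. Since $\phi$ lies below the chord of $g$ over this interval,

$$g(x)-\phi(x)\ge\tfrac\alpha2(x-a')(b'-x)\ge\alpha(x-a)(b-x),$$

contrary to Eq. 5. Hence $\alpha<3\omega(h)$, and Eq. 5 gives $g(x)-\phi(x)<\omega(h)h^2$.

Let $T$ be a supporting line of $\phi$ at $x$, and let $z$ minimize

$$G(y)=g(y)-T(y)+\omega(h)(y-x)^2$$

over $[0,1]$. Then $\omega(h)(z-x)^2\le G(z)\le G(x)<\omega(h)h^2$, so $|z-x|<h$. By Eq. 6,

$$-7\omega(h)\le w(z)-\lambda\le3\omega(h).$$

If $0<z<1$, then $G'(z)=0$, and so $\int_z^y(y-t)G''(t)\,dt=G(y)-G(z)\ge0$ for all $y$. Since $G''=w-\lambda+2\omega(h)\le w-w(z)+5\omega(h)$, we obtain $z\in Z_{5\omega(h)}$. □

The next lemma is the main estimate. At a point of $Z_\epsilon$ where $w$ is relatively large, Eq. 4 requires the nearby smaller values of $w$ to be offset by still larger ones. These need room, which forces gaps at every scale. Accumulating gaps over scales is familiar from the theory of porous sets (Koskela and Rohde 1997). Here their size depends on the quantity being estimated, so we argue by a minimal counterexample.

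**Lemma 3** *Let $0<h<1$ and $\epsilon=5\omega(h)$. If $Y\subseteq Z_\epsilon$ consists of $n$ points whose $w$-values are pairwise at least $\epsilon$ apart, then $n\epsilon\le C_0/J(h)^2$, where $C_0$ is an absolute constant.*

*Proof* Let $\psi=\omega^{-1}$, $u_0=\omega(h)$ and $c=10^{-6}$. Define

$$r(u)=\sqrt{\psi(u)/u},\qquad H(u)=\int_{u_0}^{\max\{u,u_0\}}r(v)\frac{dv}{v},\qquad\Gamma(u)=c\,uH(u)^2.$$

The function $r$ is nondecreasing, and hence so is $\Gamma'=c(H^2+2rH)$. Thus $\Gamma$ is convex. We claim that every set $Y$ as in the statement satisfies

$$\operatorname{diam}Y\ge\Gamma(u),\qquad\text{where }u=n\epsilon/2000.\tag{7}$$

The empty set is given diameter zero.

Suppose that $Y$ violates Eq. 7 and has as few points as possible. Let $I$ be its convex hull and $L=|I|$. Write $r,H,\Gamma$ for the values at $u$. Since $L<\Gamma$, we have $u>u_0$, that is, $n>400$ and $\epsilon<5u$. Moreover $\omega(L)\ge(n-1)\epsilon\ge u$, so

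$$ur^2=\psi(u)\le L<cuH^2.$$

It follows that $\eta:=r/H<10^{-3}$.

For $k\ge1$ we have $H(u/k)\ge H-r\ln k$, and hence $H(u/k)^2\ge H^2(1-2\eta\ln k)$. Let $Y_1,\dots,Y_m$ be disjoint proper subsets of $Y$, possibly empty, that together contain a fraction $p>0$ of its points. Minimality and Jensen's inequality give

$$\sum_{j=1}^m\operatorname{diam}Y_j\ge m\,\Gamma(pu/m)\ge p\,\Gamma\cdot\big(1-2\eta\ln(m/p)\big).\tag{8}$$

Let $z$ maximize $w$ over $Y$, and put $W=w(z)$.

*Step 1: the excess of $w$ over $W$ has a small integral.* Let $\delta_1\ge\dots\ge\delta_{n-1}$ be the lengths of the gaps between consecutive points of $Y$. Cut $Y$ at its $j$ largest gaps. Equation 8 yields

$$L-j\delta_j\ge\Gamma\cdot\big(1-2\eta\ln(j+1)\big).$$

Thus $\delta_j\le2\eta\Gamma\ln(j+1)/j$, and the case $j=1$ also gives $\Gamma\le2L$. Since $\sum_{j\ge1}\ln^2(j+1)/j^2<4$,

$$\sum_j\delta_j^2\le16\eta^2\Gamma^2=16c\,ur^2\Gamma\le ur^2L.$$

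We have $\omega(t)\le u$ for $t\le\psi(u)$, and $\omega(t)\le t/r^2$ for $t\ge\psi(u)$. On the gap of length $\delta_j$ we have $w\le W+\omega(\delta_j)$. Therefore

$$\int_I(w-W)_+\le\sum_j\delta_j\big(u+\delta_j/r^2\big)\le2uL.\tag{9}$$

*Step 2: $w$ is well below $W$ on most of $I$.* Call a point of $Y$ *low* if its value is at most $W-250u=W-n\epsilon/8$. At most $n/8+1\le n/7$ points are not low, so the low points form a fraction $p\ge6/7$.

Divide $I$ into $m=\lceil L/\psi(u)\rceil$ equal cells. Then $m\le2\Gamma/(ur^2)=2c/\eta^2$, so $m/p\le\eta^{-2}$. Group the low points by cell. The groups are proper subsets of $Y$, because $z$ is not low. By Eq. 8, the union $A$ of the cells containing a low point satisfies

$$|A|\ge\tfrac67\,\Gamma\cdot\big(1-4\eta\ln(1/\eta)\big)\ge\tfrac34L.$$

Each cell has length at most $\psi(u)$, so $w\le W-249u$ on $A$.

*Step 3: contradiction.* Let $y$ be an endpoint of $I$ farthest from $z$, and let $I'$ be the segment between them. Then $|I'|\ge L/2$ and $|A\cap I'|\ge L/4$. Hence $\int_{A\cap I'}|y-t|\,dt\ge L^2/32$. Equations 4 and 9, together with $\epsilon<5u$, give

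$$0\le\int_{I'}|y-t|\,(w(t)-W+\epsilon)\,dt\le\Big(2+\frac52-\frac{249}{32}\Big)uL^2<0.$$

This proves Eq. 7.

Now let $Y$ be any nonempty set as in the statement. By Eq. 7, $H(u)\le1000/\sqrt u$. If $u\le u_0$, then $J(h)\le2/\sqrt{u_0}\le2/\sqrt u$. If $u>u_0$, then, as above, $t=\psi(u)$ satisfies $h<t\le\operatorname{diam}Y\le1$. Integration by parts and the substitution $v=\omega(s)$ give

$$\int_h^t\frac{ds}{\sqrt{s\,\omega(s)}}\le2\sqrt{t/u}+H(u).$$

The integral over $[t,1]$ is at most $2(1-\sqrt t)/\sqrt u$. In both cases $J(h)\le1002/\sqrt u$, so the lemma holds with $C_0=2000\cdot1002^2$. □

### 2.3 Extremal functions

We now build functions for which the obstruction of Lemma 1 persists as $\lambda$ varies. Letting a function vary along a Cantor set of critical points is an idea that goes back to Whitney (1935).

For $K\in\{1,2,\dots,\infty\}$, set

$$\rho_k=\sqrt{2^{-k}/\omega(2^{-k})},\qquad\Sigma=\sum_{0\le k<K}\rho_k,\qquad S=2^{-12}\Sigma^{-2},\qquad d=2^{3-K}.$$

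The integral of $(t\omega(t))^{-1/2}$ over $[2^{-k-1},2^{-k}]$ is at least $\rho_k/2$, so

$$\Sigma\le2J(2^{-K}).\tag{10}$$

We allow $K=\infty$, with $d=0$, only when $J(0)<\infty$.

Start from $[0,1]$. At each stage $k$, $0\le k<K$, remove an open interval of length $\gamma_k=2^{-k}\rho_k/(2\Sigma)$ from the middle of each of the $2^k$ remaining intervals. The total length removed is $\frac12$, so every step is possible. What remains is a compact set $Q$ with $|Q|=\frac12$. Define

$$b(x)=\tfrac12\omega\big(\operatorname{dist}(x,Q)\big),\qquad s(x)=-\frac S2+S\int_0^x(4\cdot\mathbf 1_Q-1)\,dt,$$

and let $F$ satisfy $F''=b+s$.

The function $s$ is $3S$-Lipschitz and has slope $-S$ outside $Q$. Its end values are $s(0)=-S/2$ and $s(1)=S/2$. Since $\Sigma\ge\rho_0$, we have $3St\le\frac12\omega(1)t\le\frac12\omega(t)$ for $t\le1$. As $b$ has modulus $\omega/2$, it follows that $F\in\mathcal F_\omega$.

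**Lemma 4** *Every interval $I\subseteq[0,1]$ with $|I|\ge d$ satisfies $\int_Ib\ge2S|I|^2$.*

*Proof* Assume $|I|>0$, and choose $k$ with $4\cdot2^{-k}\le|I|<8\cdot2^{-k}$. Then $0\le k<K$.

The interval $I$ contains an open interval of length $\gamma_k$ disjoint from $Q$. Indeed, if the midpoint of $I$ is within $2^{-k}$ of $Q$, then $I$ contains one of the $2^k$ intervals present at stage $k$, and hence the part removed from it. Otherwise, the interval of length $\gamma_k$ centered at the midpoint will do.

Since $\omega(t)\ge t/\rho_k^2$ for $t\le2^{-k}$,

$$\int_Ib\ge\frac{\gamma_k^2}{8\rho_k^2}=\frac{4^{-k}}{32\,\Sigma^2}\ge2S|I|^2.\qquad\square$$

**Lemma 5** *Let $q\in\mathcal C^3[0,1]$ satisfy $|q''|<S/2$ and $|q'''|\le S$, and put $g=F+q$. Then $s+q''$ has a first zero $z\in(0,1)$. This point is a limit of points where $g''<0$, and $g(x)-g'(z)x$ attains its minimum over $[0,1]$ within distance $d$ of $z$.*

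*Proof* The function $\tilde s=s+q''$ is negative at $0$ and positive at $1$. So $z$ exists, and $\tilde s<0$ on $[0,z)$. As $\tilde s$ is nonincreasing on intervals disjoint from $Q$, points of $Q$ accumulate at $z$ from the left. At these points $g''=\tilde s<0$.

Next, $\tilde s$ is $4S$-Lipschitz and vanishes at $z$. If $I$ has $z$ as an endpoint and $|I|\ge d$, Lemma 4 gives

$$\int_Ig''\ge2S|I|^2-2S|I|^2=0.$$

Hence $g'\le g'(z)$ to the left of $z-d$, and $g'\ge g'(z)$ to the right of $z+d$. □

## 3 Tightness under quadratic perturbation

The preceding lemmas give matching bounds.

**Theorem 1** *There is an absolute constant $C$ such that, for every modulus $\omega$, every $N\ge2$ and every bounding rule satisfying Eq. 3:*

*(a) every $f\in\mathcal F_\omega$ satisfies $\big|\bigcup_{N'\ge N}E_{N'}(f)\big|\le C\,J(1/N)^{-2}$;*

*(b) some $f\in\mathcal F_\omega$ satisfies $|E_N(f)|\ge C^{-1}J(1/N)^{-2}$.*

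*Proof* Let $h=1/N$.

(a) Put $\epsilon=5\omega(h)$. Choose a maximal set $Y\subseteq Z_\epsilon$ whose $w$-values are pairwise at least $\epsilon$ apart, and let $n$ be its size. Apply Lemma 2 to each $N'\ge N$. Every $\lambda$ in the union is then within $12\omega(h)$ of $w(Y\cup\{0,1\})$, so the union has measure at most $5(n+2)\epsilon$. Lemma 3 bounds $n\epsilon$, and $J(h)\le2/\sqrt{\omega(h)}$ gives $\epsilon\le20/J(h)^2$.

(b) Take the function $F$ of Sect. 2.3, with $96N\le2^K<192N$. For $|\lambda|<S/2$, apply Lemma 5 with $q=-\lambda x^2/2$. This gives a point $z$ with $s(z)=\lambda$.

If $z$ is farther than $d$ from all of $x^0,\dots,x^N$, then its subdomain contains a contact point of $F_\lambda$ and a point where $F_\lambda''<0$. In that case $\lambda\in E_N(F)$ by Lemma 1. The points of $[0,1]$ within $d$ of the grid have measure at most $2Nd$. Their image under $s$ has measure at most $6SNd\le S/2$. Therefore

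$$|E_N(F)\cap(-S/2,S/2)|\ge S/2.\tag{11}$$

The function $v\mapsto J(e^{-v})$ is concave and vanishes at $0$. Since $2^{-K}\ge h^9$, Eq. 10 gives $\Sigma\le2J(h^9)\le18J(h)$. Together with $S=2^{-12}\Sigma^{-2}$, this proves (b). □

**Theorem 2** *Let $\omega$ be a modulus.*

*(a) Suppose that $\int_0^1dt/\sqrt{t\omega(t)}=\infty$ and that Eq. 3 holds. Then, for every $f\in\mathcal F_\omega$ and almost every $\lambda$, all sufficiently large levels are exact for $f_\lambda$.*

*(b) Suppose that the integral is finite. Then there are $F\in\mathcal F_\omega$ and $\sigma>0$ such that $F+q$ is never exact for every $q\in\mathcal C^3[0,1]$ with $|q''|<\sigma$ and $|q'''|<\sigma$. In particular, $F_\lambda$ is never exact for all $|\lambda|<\sigma$.*

*Proof* For (a), let $N\to\infty$ in Theorem 1(a). For (b), take $K=\infty$ and $\sigma=S/2$. Then $d=0$, so the point $z$ of Lemma 5 is itself a contact point of $F+q$. Lemma 1 applies. □

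Table 1 evaluates these results for some common moduli.

**Table 1** Worst-case measure of the inexact perturbations as $N\to\infty$

| $\omega(t)$ near $0$ | Order of the measure | Almost sure exactness throughout $\mathcal F_\omega$ |
|---|---|---|
| $t$ | $(\ln N)^{-2}$ | yes |
| $t\ln^\gamma(1/t)$, $0<\gamma<2$ | $(\ln N)^{\gamma-2}$ | yes |
| $t\ln^2(1/t)$ | $(\ln\ln N)^{-2}$ | yes |
| $t\ln^\gamma(1/t)$, $\gamma>2$ | $1$ | no |
| $t^\beta$, $0<\beta<1$ | $1$ | no |

The positive cases include functions outside the reach of Sard's theorem. For example, $f''(x)=\sum_{k\ge0}2^{-k}\cos(2^k\pi x)$ has a modulus of order $t\ln(1/t)$ and is nowhere differentiable (Hardy 1916).

The slow rate in the first row already occurs for polynomials.

**Corollary 1** *Let $\lambda$ be uniform on $[-\sigma,\sigma]$, let $N\ge2$, and assume Eq. 3 with $\omega(t)=Mt$. Up to absolute constant factors,*

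$$\sup_{f\in\mathcal C^3,\ |f'''|\le M}\mathbb P\big(\text{level }N\text{ is not exact for }f_\lambda\big)\asymp\min\Big\{1,\frac{M}{\sigma\ln^2N}\Big\}.$$

*The same holds if the supremum is restricted to polynomials of arbitrary degree.*

*Proof* Here $J(1/N)=M^{-1/2}\ln N$, so Theorem 1(a) gives the upper bound.

For the lower bound we may use exact minima in Eq. 2, since weaker bounds only enlarge $E_N$. Take $F$ as in Eq. 11 and multiply it by $\min\{1,2\sigma/S\}$. The failure probability is then at least $\min\{\frac12,S/(4\sigma)\}$, which has the required order.

The Bernstein polynomials of $F''$ are $M$-Lipschitz and converge uniformly to $F''$. For fixed $N$ and $\lambda$, the failure condition $\min(P-\phi)<0$ is open in $\mathcal C^2$. Fatou's lemma therefore transfers the lower bound to polynomials. □

Thus, as $\delta\to0$, the level needed to guarantee exactness with probability $1-\delta$ throughout this class is $\exp\big(\Theta(\sqrt{M/(\sigma\delta)})\big)$.

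## 4 Results for random functions

The functions of Theorem 2(b) were built to fail. We now show that failure also occurs for

$$f(x)=\int_0^x(x-t)B_t\,dt,\tag{12}$$

where $B$ is a standard Brownian motion. Following Sinai (1992), we observe the integrated process at the zeros of $B$.

Let $\tau_\ell$ be the inverse local time of $B$ at zero, and put $A_\ell=\int_0^{\tau_\ell}B_t\,dt$. The *piece over* $[a,b]$ is the path of $B$ between times $\tau_a$ and $\tau_b$. We use three known facts.

- **(F1)** Pieces over fixed nonoverlapping intervals are independent. Read forwards or backwards, the piece over $[a,b]$ has the law of the piece over $[0,b-a]$ (Revuz and Yor 1999, Chap. XII). Brownian scaling multiplies local time, time and area by $c$, $c^2$ and $c^3$. In particular, $A$ is a symmetric stable Lévy process of index $1/3$.
- **(F2)** The probability $p(\ell)=\mathbb P(A\ge-1\text{ on }[0,\ell])$ lies between two positive constant multiples of $(1+\ell)^{-1/2}$ (Bingham 1973).
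- **(F3)** The events $\{A\ge-1\text{ on }[0,\ell]\}$ and $\{A_\ell\ge x\}$ are positively correlated. This follows by discretization from the FKG inequality for processes with independent increments (Aurzada and Dereich 2013).

The running integral of $B$ is monotone on each excursion. Hence its minimum over $[0,\tau_\ell]$ equals $\inf_{[0,\ell]}A$.

Let $0<a<b$. Consider a piece of local time $b-a$ and duration $\zeta$, and let $X(t)$ be its integral over its first $t$ time units. Call the piece *$(a,b)$-good* if

$$\int_0^t\big(a^3+X(v)\big)\,dv\ge0\quad\forall t\le\zeta,\qquad a^3+X(\zeta)\ge b^3.\tag{13}$$

Call it *$(a,b)$-positive* if, in addition, $a^3+X\ge0$ throughout. An $(a,b)$-good piece followed by a $(b,c)$-good piece is $(a,c)$-good. By scaling, the probability of being $(a,b)$-good depends only on $b/a$. We denote it by $\pi(b/a)$.

Positive pieces alone give $\pi(\theta)\ge\text{const}\cdot\theta^{-1/2}$, which falls just short of what we need. We gain the missing factor by allowing one dip.

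**Lemma 6** *There is an integer $\theta\ge2$ with $\pi(\theta)>\theta^{-1/2}$.*

*Proof* For $\theta\ge2$, (F2) and (F3) show that a piece is $(1,\theta)$-positive with probability at least

$$p(\theta-1)\,\mathbb P(A_1\ge8)\ge c_1\theta^{-1/2}.$$

Suppose such a piece ends with $1+X>(\mu\theta)^3$. With conditional probability at least $p(1)$, the process $1+A$ then stays nonnegative for a further local time $\mu\theta$. These pieces therefore have probability at most $p(\mu\theta)/p(1)$. By (F2), we can fix $\mu$ so that, for all $\theta\ge2$,

$$\mathbb P\big((1,\theta)\text{-positive and }1+X(\zeta)\le(\mu\theta)^3\big)\ge\tfrac12c_1\theta^{-1/2}.\tag{14}$$

We next find an integer $R\ge2$ such that

$$c_2:=\mathbb P\big((1,R)\text{-good and }\min X<-\mu^3\big)>0.\tag{15}$$

On the time interval $[0,1]$, impose the conditions

$$\inf_{0<t\le1}\frac1t\int_0^t(1+X)>0,\qquad\min X<-\mu^3,\qquad X(1)>0,\qquad B_1>0.$$

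They define an open set of paths. It is nonempty, as one sees by taking a smooth $X$ that is nonnegative apart from one narrow dip. It therefore has positive probability. For large $R$, this remains true if we also require the local time at time $1$ to be at most $R-2$.

On this event, $X$ increases from time $1$ until the next zero of $B$. At that zero, the local time remaining in the piece lies in $[1,R]$. By the strong Markov property and (F3), with probability at least $p(R)\,\mathbb P(A_1\ge R^3)$ the further increment of $X$ stays at least $-1$ and ends at least $R^3$. This proves Eq. 15.

Now let $\theta=R^n$. For $1\le j\le n-2$, split the piece over $[0,\theta-1]$ into three consecutive pieces. Let $G_j$ be the event that:

- the first is $(1,R^j)$-positive and ends with $1+X\le(\mu R^j)^3$;
- the second is $(R^j,R^{j+1})$-good, and its own running integral falls below $-(\mu R^j)^3$;
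- the third is $(R^{j+1},R^n)$-positive.

By independence and scaling, $\mathbb P(G_j)\ge\frac12c_1^2c_2\,\theta^{-1/2}$. On $G_j$ the whole piece is $(1,\theta)$-good, and $1+X$ first becomes negative in the second of the three pieces. The events $G_j$ are therefore disjoint, and

$$\pi(\theta)\ge\tfrac12(n-2)\,c_1^2c_2\,\theta^{-1/2}.$$

It remains to take $n$ large. □

**Theorem 3** *With positive probability, the function of Eq. 12 is never exact on $[0,1]$.*

*Proof* We use the second moment method. Fix $\theta$ as in Lemma 6 and write $\pi=\pi(\theta)$, so that $\pi^2\theta>1$.

For $n\ge1$, consider the points $\ell=2+i\theta^{-n}$, $0\le i<\theta^n$. Call $\ell$ *successful* if:

- $\tau_{\ell+\theta^{-n}}-\tau_{\ell-\theta^{-n}}\le\theta^{-2n}$;
- for $k=1,\dots,n$, the piece over $[\ell+\theta^{-k},\ell+\theta^{1-k}]$ and the reversed piece over $[\ell-\theta^{1-k},\ell-\theta^{-k}]$ are both $(\theta^{-k},\theta^{1-k})$-good.

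Let $\nu_n$ be the number of successful points. By (F1), $\mathbb E\nu_n=p_0(\pi^2\theta)^n$, where $p_0=\mathbb P(\tau_2\le1)>0$.

Suppose that $\theta^{-m}\le|\ell-\ell'|<\theta^{1-m}$, where $1\le m\le n$. The pieces of $\ell$ and $\ell'$ with $k\ge m+2$, together with those of $\ell$ with $k\le m-2$, do not overlap. There are at least $4n-2m-8$ of them. So both points are successful with probability at most $\pi^{4n-2m-8}$. There are at most $2\theta^{2n+1-m}$ such ordered pairs, whence

$$\mathbb E\nu_n^2\le\mathbb E\nu_n+2\theta\pi^{-8}(\pi^2\theta)^{2n}\sum_{m\ge1}(\pi^2\theta)^{-m}\le C_1(\mathbb E\nu_n)^2,$$

with $C_1$ independent of $n$. By the Cauchy–Schwarz inequality, $\mathbb P(\nu_n>0)\ge1/C_1$. With at least this probability, successful points $\ell_n$ exist for infinitely many $n$.

On this event, pass to a subsequence along which $\ell_n\to\ell^*$ and the times $z_n^\pm=\tau_{\ell_n\pm\theta^{-n}}$ converge. By the first condition they have a common limit $z>0$, and $B_z=0$. Concatenating good pieces gives

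$$\int_{z_n^\pm}^y(y-t)B_t\,dt\ge-\theta^{-3n}|y-z_n^\pm|$$

for $y$ between $z_n^\pm$ and $\tau_{\ell_n\pm1}$. In the limit,

$$\int_z^y(y-t)B_t\,dt\ge0\tag{16}$$

for $y\in[\tau_{\ell^*-1/2},\tau_{\ell^*+1/2}]$. This interval is a neighborhood of $z$, because $\tau$ is strictly increasing.

It remains to make the contact global. By scaling and countable additivity, there are fixed numbers $0<a'<a<b<b'<1$ and $M$ for which the following event has positive probability: $|B|\le M$ on $[0,1]$, and $B$ has a zero $z\in(a,b)$ satisfying Eq. 16 for all $y\in[a',b']$.

Put $\chi(t)=\kappa\,t\operatorname{dist}(t,[a,b])\ge0$. Choose $\kappa$ so large that $\int_z^y(y-t)\chi(t)\,dt\ge M$ for all $z\in(a,b)$ and $y\in[0,1]\setminus[a',b']$. On the event above, $z$ is then a contact point of the function with second derivative $B+\chi$.

Almost surely, the minimum of $B$ over every interval with positive rational endpoints is nonzero. Hence $z$ is a limit of points where $B<0$. Since $\chi$ vanishes near $z$, Lemma 1 shows that this function is never exact. Finally, $\chi$ is Lipschitz and $\chi(0)=0$, so the laws of $B+\chi$ and $B$ are equivalent by the Cameron–Martin theorem. □

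## 5 Conclusions

The finite exactness asserted by Gounaris and Floudas has an almost sure version with a sharp range of validity. Under the accuracy condition of Eq. 3, it holds for almost every quadratic perturbation of every function in $\mathcal F_\omega$ precisely when $\int_0^1dt/\sqrt{t\omega(t)}$ diverges. When the integral converges, there are functions that no small $\mathcal C^3$ perturbation repairs. Twice-integrated Brownian motion also fails with positive probability.

The same integral gives the worst-case measure of failure at each level, up to absolute constants that we have not tried to optimize. These results concern equality with the envelope. The error itself is always at most $\max_i\alpha^i/(4N^2)$ at level $N$. So, under a bound on the third derivative, the error decays quadratically while the worst-case probability that it is nonzero decays only as $1/\ln^2N$.
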